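# THE EXACT WORST-CASE RATE OF OUTER APPROXIMATION FOR EQUILIBRIUM PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A $\mu$-strongly monotone bifunction, convex and $M$-Lipschitz in its second variable, selects one of the common solutions of a monotone equilibrium problem and a nonexpansive fixed point problem. We study the shrinking (outer approximation) method for this point. In the worst case over all dimensions, its least residual in $n$ steps is $(\pi+o(1))M/(\mu\log n)$. With $\kappa=M/(\mu\varepsilon)\ge2$, it makes $O(\kappa e^{\pi\kappa})$ fluctuations of size $\varepsilon$. In infinite dimension, no strongly convergent method based on resolvent evaluations, even a randomized one, improves this by more than a polynomial factor. In $\mathbb R^d$, $d\ge2$, the number of fluctuations is at most $\kappa^{O(\sqrt d\log d)}$. For large $d$ and $\kappa\ge d^2$, every such method can be forced to make $\kappa^{\Omega(d^{1/3}/\log d)}$ of them.

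**AMS (MOS) Subject Classification.** 47H09, 47H10, 47J25, 90C60

## 1. INTRODUCTION AND PRELIMINARIES

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The *equilibrium problem* for $\phi:C\times C\to\mathbb R$ asks for $x\in C$ with
$$\phi(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $EP(\phi)$ for its solution set and $F(T)$ for the fixed point set of a mapping $T$. Problem (1.1) includes optimization problems, variational inequalities and Nash equilibrium problems [4].

Takahashi and Takahashi [19] and Chang, Cho and Kim [7] used the viscosity method [17] to approximate in norm the point of $\Omega=F(T)\cap EP(\phi)$ selected by a contraction $f$. This point is the equilibrium on $\Omega$ of $\psi(x,y)=\langle x-f(x),y-x\rangle$. Selection by a general strongly monotone bifunction $\psi$ appears in [6]. Outer approximation [5] and shrinking projections [20] give another route to strong convergence.

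No computable rate of norm convergence exists in general [18]. Kohlenbach and Pinto [14] therefore gave rates of metastability for viscosity methods. A stronger kind of information, familiar from ergodic theory [3, 13], is a bound on the *number of $\varepsilon$-fluctuations* of $\{x_n\}$. This is the supremum of those $N$ for which there are indices
$$i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N\quad\text{with}\quad\|x_{i_k}-x_{j_k}\|\ge\varepsilon .$$
The closest estimates for nonsymmetric problems on nested sets are Feischl's quasi-orthogonality inequality for linear Galerkin methods [9] and the nonlinear version used in [22]. Both depend on a Lipschitz constant of the operator, which an equilibrium problem need not have.

This paper determines the cost of strong approximation without such a constant. Put $\kappa=M/(\mu\varepsilon)$, with $\mu,M$ as in (B1), (B2) below. If $\psi(x,y)=\langle\nabla g(x),y-x\rangle$, summing increments of $g$ shows that outer approximation makes at most $\kappa^2$ fluctuations. For general $\psi$ we prove the following.

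- The worst-case number is $e^{\pi\kappa}$, up to polynomial factors. The same holds for the number of steps needed to reach residual $\varepsilon$.
- These fluctuations cannot be avoided by any strongly convergent method based on resolvents.
- In $\mathbb R^d$, where a volume argument gives $\kappa^{O(d)}$, the true exponent lies between constant multiples of $d^{1/3}/\log d$ and $\sqrt d\log d$. We do not close this gap.

The logarithmic rate has the same origin as the logarithmic growth of triangular truncation [15]. Alon, Lee, Shraibman and Vempala [1] bounded the approximate rank of the $N\times N$ triangular matrix between multiples of $\log^2N$ and $\log^3N$. We use their dimension reduction idea. Our upper bound in $\mathbb R^d$ needs a different argument, because our matrices have prescribed signs but entries of very different sizes.

We use the usual conditions on $\phi$:

(A1) $\phi(x,x)=0$;

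(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

For $\mu,M>0$, a *$(\mu,M)$-selector* is a bifunction $\psi$ on $C\times C$ that satisfies (A1)–(A4) and

(B1) $\psi(x,y)+\psi(y,x)\le-\mu\|x-y\|^2$;

(B2) $|\psi(x,y)-\psi(x,z)|\le M\|y-z\|$.

These conditions force $C$ to be bounded. On a bounded set, the bifunction above associated with an $\alpha$-contraction is a selector with $\mu=1-\alpha$.

The letter $c$ denotes positive absolute constants. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Frobenius norms. We need five known results.

**Lemma 1.1.** ([4, 8]) *Let $\phi$ satisfy* (A1)–(A4).

(1) *For $x\in H$ and $r>0$ there is exactly one $u=T_rx\in C$ with $\phi(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$.*

(2) *$EP(\phi)$ is closed and convex, and $\|T_rx-p\|^2\le\|x-p\|^2-\|x-T_rx\|^2$ for $p\in EP(\phi)$.*

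(3) *If $x\in C$ and $\phi(y,x)\le0$ for all $y\in C$, then $x\in EP(\phi)$.*

Apply (1) to $\psi(x,y)-\mu\langle x,y-x\rangle$, with $r=1/\mu$, at the origin. It follows that a selector has exactly one equilibrium $S(K)$ on each nonempty closed convex set $K\subset C$.

**Lemma 1.2.** (Hilbert's inequality [10]) *For finitely many vectors $V_k,W_k$ in a Hilbert space,*
$$\Big|\sum_{k\ne l}\frac{\langle V_k,W_l\rangle}{l-k}\Big|\le\pi\Big(\sum_k\|V_k\|^2\Big)^{1/2}\Big(\sum_l\|W_l\|^2\Big)^{1/2}.$$

For a real matrix $A=(a_{ij})$, let $\gamma_2(A)$ be the minimum of $\max_i\|v_i\|\max_j\|w_j\|$ over all representations $a_{ij}=\langle v_i,w_j\rangle$. By orthogonal projection, the vectors can be taken in dimension $\operatorname{rank}A$. Clearly $\gamma_2(A)\ge\max|a_{ij}|$.

**Lemma 1.3.** ([16]) *$\gamma_2(A)$ is the maximum of $\|(\sqrt{p_i}\,a_{ij}\sqrt{q_j})\|_1$ over probability vectors $p,q$.*

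**Lemma 1.4.** (Powers–Størmer and quantum Pinsker inequalities; see [21]) *Let $P,Q$ be positive semidefinite $D\times D$ matrices of trace one, and let $\operatorname{Ent}P=-\operatorname{tr}P\log P\in[0,\log D]$. Then*
$$\|\sqrt P-\sqrt Q\|_2^2\le\|P-Q\|_1,\qquad \operatorname{Ent}\frac{P+Q}2\ge\frac{\operatorname{Ent}P+\operatorname{Ent}Q}2+\frac{\|P-Q\|_1^2}8 .$$

**Lemma 1.5.** ([12]) *Given $m\ge2$ vectors in a Hilbert space and $0<\eta<1$, there is a linear map $\Pi$ into $\mathbb R^k$, $k\le c\eta^{-2}\log m$, such that $|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le\eta\|a\|\|b\|$ for all $a,b$ among these vectors.*

## 2. MAIN RESULTS

We begin with the upper bounds.

**Theorem 2.1.** *Let $\phi$ satisfy* (A1)–(A4), *let $\psi$ be a $(\mu,M)$-selector, and let $T:C\to H$ be nonexpansive with $\Omega=F(T)\cap EP(\phi)\ne\emptyset$. Suppose $\inf r_n>0$. Put $C_0=C$ and*
$$\begin{cases}x_n=S(C_n),\qquad u_n=T_{r_n}x_n,\\ C_{n+1}=\{z\in C_n:\|Tu_n-z\|\le\|x_n-z\|\},\quad n\ge0.\end{cases}\tag{2.1}$$
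*Then $x_n\to S(\Omega)$.*

*Let $\kappa=M/(\mu\varepsilon)\ge2$. Let $J$ be the number of $\varepsilon$-fluctuations of $\{x_n\}$, and let $R$ be the number of $n$ for which the residual $\rho_n=\|x_n-Tu_n\|$ is at least $\varepsilon$. Then:*

(a) *$J\le c\kappa e^{\pi\kappa}$ and $R\le c\kappa^3e^{\pi\kappa}$.*

(b) *If $H=\mathbb R^d$ with $d\ge2$, then $J,R\le\kappa^{c\sqrt d\log d}$.*

**Proof.** The argument has seven steps.

**(I) Reduction to a system of inequalities.**

By Lemma 1.1(2), each closed convex set $C_n$ contains $\Omega$, so (2.1) is well defined. The new constraint in $C_{n+1}$ is bounded by the bisector of $x_n$ and $Tu_n$. Hence
$$\operatorname{dist}(x_n,C_{n+1})\ge\rho_n/2.\tag{2.2}$$

The function $y\mapsto\inf_{z\in C}\{\psi(x_n,z)+M\|y-z\|\}$ is a convex $M$-Lipschitz extension of $\psi(x_n,\cdot)$ to $H$, and $x_n$ minimizes it on $C_n$. So it has a subgradient $g_n$ at $x_n$ with $\|g_n\|\le M$ and $\langle g_n,y-x_n\rangle\ge0$ for $y\in C_n$. For $i<j$ we have $\psi(x_i,x_j)\ge0$, and therefore
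$$\langle g_j,x_i-x_j\rangle\le\psi(x_j,x_i)\le-\mu\|x_i-x_j\|^2 .$$

Until step (VII), replace $x_n$ by $\mu(x_n-x_0)/M$ and $g_n$ by $g_n/M$. Then $\varepsilon$ becomes $1/\kappa$, and
$$\|g_i\|\le1,\qquad\langle g_i,x_j-x_i\rangle\ge0,\qquad\langle g_j,x_j-x_i\rangle\ge\|x_j-x_i\|^2\quad(i\le j).\tag{2.3}$$
In particular $\|x_i-x_j\|\le1$ and $\|x_i\|\le1$. These properties survive deleting terms or repeating a term. We may thus assume that different fluctuations occupy disjoint pairs of indices.

**(II) Construction of weights.**

We show that for each $L\ge1$ there are $w_h\ge0$, $h\ge1$, such that $\Psi(\theta)=\sum_hw_h(1-e^{ih\theta})$ satisfies
$$(\operatorname{Im}\Psi)^2\le\pi^2\operatorname{Re}\Psi,\qquad\sum_h w_h\ge\log^2L,\qquad\sum_h hw_h=\pi L.\tag{2.4}$$

For $s\in\mathbb C\setminus(-\infty,-1]$ put
$$\Phi(s)=\int_0^\infty\frac{s}{s+\cosh t}\,2t\tanh t\,dt .$$
Differentiation and integration by parts give, for $0<\zeta<\pi$,
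$$\Phi'(\cos\zeta)=2\int_0^\infty\frac{dt}{\cos\zeta+\cosh t}=\frac{2\zeta}{\sin\zeta}.$$
Since $\Phi(0)=0$, analytic continuation yields $\Phi(\cos\zeta)=\pi^2/4-\zeta^2$ for $|\operatorname{Re}\zeta|<\pi$. (This is the classical conformal map of a half-plane onto a parabolic region.)

Every $s$ with $\operatorname{Re}s\ge0$ equals $\cos(a+ib)$ with $|a|\le\pi/2$. For such $s$ we have $\operatorname{Re}\Phi(s)\ge b^2$ and $|\operatorname{Im}\Phi(s)|\le\pi|b|$.

With $q=L/(L+\cosh t)$ and $|z|\le1$,
$$\frac{L(1-z)}{L(1-z)+\cosh t}=\sum_{h\ge1}(1-q)q^h(1-z^h).$$
Hence $\Phi(L(1-z))=\sum_hw_h(1-z^h)$ with $w_h\ge0$. Moreover $\sum w_h=\Phi(L)=\pi^2/4+\operatorname{arccosh}^2L$ and $\sum hw_h=L\Phi'(0)=\pi L$. This proves (2.4).

**(III) An estimate for blocks.**

Let $B_1<\dots<B_N$ be successive finite sets of indices. Suppose that $x_i$ has variance at least $\sigma^2>0$ when $i$ is uniform on any one of them. We claim that
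$$N\le e^{5/2}\sigma^{-1}e^{\pi/(2\sigma)}.\tag{2.5}$$

Let $\bar x_k,\bar g_k,b_k$ be the means of $x_i,g_i,\langle g_i,x_i\rangle$ on $B_k$. Set them equal to zero for all other $k\in\mathbb Z$. Define
$$\Delta_{kl}=\langle\bar g_k,\bar x_l\rangle-\langle\bar g_l,\bar x_k\rangle+b_l-b_k-\|\bar x_l-\bar x_k\|^2 .$$
By (2.3), $\langle g_i+g_j,x_j-x_i\rangle\ge\|x_j-x_i\|^2$ for $i<j$. Averaging over $B_k\times B_l$ gives $\Delta_{kl}\ge2\sigma^2$ for $1\le k<l\le N$.

If exactly one of $k,l$ lies in $[1,N]$, then $\Delta_{kl}\ge-2$. If neither does, then $\Delta_{kl}=0$. Also $2\sigma^2\le1$, because all distances are at most one. Thus
$$\sum_{k\in\mathbb Z}\Delta_{k,k+h}\ge2\sigma^2N-5h,\qquad h\ge1.$$

Multiply by $w_h$ and sum over $h$. The terms $b_k$ cancel. Let $\hat x,\hat g$ be the Fourier series with coefficients $\bar x_k,\bar g_k$. Parseval's identity and (2.4) give
$$2\sigma^2N\log^2L-5\pi L\le\int_0^{2\pi}\big(2|\operatorname{Im}\Psi|\,\|\hat g\|\|\hat x\|-2\operatorname{Re}\Psi\,\|\hat x\|^2\big)\frac{d\theta}{2\pi}\le\frac{\pi^2}2\int_0^{2\pi}\|\hat g\|^2\frac{d\theta}{2\pi}\le\frac{\pi^2N}2 .$$
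We may suppose $\sigma N\ge1$ and take $L=\sigma N$. Then $4\sigma^2\log^2L\le(\pi+5\sigma)^2$, which is (2.5).

**(IV) Proof of (a).**

Each fluctuation is a two-point block with variance at least $1/(4\kappa^2)$. So (2.5) gives the bound for $J$.

Now list the indices with $\rho_n\ge\varepsilon$ and group them into successive blocks of size $m=\lceil16\kappa^2\rceil$. Write the points of one block in reverse order as $y_1,\dots,y_m$, and let $\bar y_k$ be the mean of the first $k$. By (2.2) and convexity, $\|y_k-\bar y_{k-1}\|\ge1/(2\kappa)$. The variance of the block is therefore
$$\frac1m\sum_{k=2}^m\Big(1-\frac1k\Big)\|y_k-\bar y_{k-1}\|^2\ge\frac{1-2/\sqrt m}{4\kappa^2}\ge\frac1{4(\kappa+1)^2}.$$
Applying (2.5) gives $R\le c\kappa^3e^{\pi\kappa}$.

**(V) A sign pattern forces second moments to change.**

Let $v_i,w_j$ be unit vectors in $\mathbb R^D$ such that $a_{ij}=\langle v_i,w_j\rangle$ satisfies
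$$(j-i)a_{ij}\ge0.\tag{2.6}$$
A *packet* is an interval of indices together with probability vectors $p,q$ on it for which
$$P=\sum_ip_iv_iv_i^{\mathsf T},\qquad Q=\sum_jq_jw_jw_j^{\mathsf T}\qquad\text{satisfy}\qquad\|P-Q\|_1\le\tfrac18 .$$
We claim that among $K>e^{16\pi\sqrt D}$ packets on successive disjoint intervals there are two with $\|Q_k-Q_l\|_1>1/8$.

Suppose not. Then $\|P_k-Q_l\|_1\le1/4$ for all $k,l$. For $\lambda>0$ put
$$m_{kl}(\lambda)=\operatorname{tr}\big[P_k(P_k+\lambda)^{-1}Q_l(Q_l+\lambda)^{-1}\big]\in[0,D].$$

We first bound the integral of $m_{kl}$ from below. Let $(s_a,e_a)$ and $(t_b,f_b)$ be orthonormal eigensystems of $P_k$ and $Q_l$. Since $\int_0^\infty s^2(s+\lambda)^{-2}d\lambda=s$,
$$\int_0^\infty m_{kl}\,d\lambda\ge\sum_{a,b}\langle e_a,f_b\rangle^2\min(s_a,t_b)=1-\frac12\sum_{a,b}\langle e_a,f_b\rangle^2|s_a-t_b|.$$
By Cauchy–Schwarz, the last sum is at most $2\|\sqrt{P_k}-\sqrt{Q_l}\|_2$. Lemma 1.4 now gives
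$$\int_0^\infty m_{kl}(\lambda)\,d\lambda\ge\frac12.\tag{2.7}$$

For an upper bound, fix $\lambda$. For $i$ in packet $k$ and $j$ in packet $l$, put
$$v_i'=(P_k+\lambda)^{-1}v_i,\qquad w_j'=(Q_l+\lambda)^{-1}w_j,\qquad a'_{ij}=\langle v_i',w_j'\rangle .$$
Draw $i$ and $j$ independently, from the vector $p$ of packet $k$ and the vector $q$ of packet $l$. Then $\mathbb E[a_{ij}a'_{ij}]=m_{kl}(\lambda)$. Define
$$V_k=\mathbb E\big(v_i,\ \lambda^{3/2}v_i\otimes v_i'\otimes v_i'\big),\qquad W_l=\mathbb E\big(w_j,\ \lambda^{3/2}w_j\otimes w_j'\otimes w_j'\big).$$
If $h$ is an independent copy of $i$, then
$$\|\mathbb E\,v_i\otimes v_i'\otimes v_i'\|^2=\mathbb E\big[\langle v_i,v_h\rangle\langle v_i',v_h'\rangle^2\big]\le\operatorname{tr}\big[P_k^2(P_k+\lambda)^{-4}\big]\le\lambda^{-3}.$$
So $\|V_k\|^2\le2$, and likewise $\|W_l\|^2\le2$. For $k\ne l$, condition (2.6) gives
$$\frac{\langle V_k,W_l\rangle}{l-k}=\frac{\mathbb E\big[|a_{ij}|(1+\lambda^3(a'_{ij})^2)\big]}{|l-k|}\ge\frac{2\lambda^{3/2}m_{kl}(\lambda)}{|l-k|}.$$

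Let $\bar m(\lambda)$ be the average of $m_{kl}(\lambda)$ over $k\ne l$ with weights $1/|l-k|$. These weights have sum at least $2K(\log K-1)\ge K\log K$. Lemma 1.2 yields
$$\bar m(\lambda)\le\min\Big\{D,\frac{\pi\lambda^{-3/2}}{\log K}\Big\}.$$
Splitting the integral at $\lambda=1/(4D)$, we obtain
$$\int_0^\infty\bar m\,d\lambda\le\frac14+\frac{4\pi\sqrt D}{\log K}<\frac12 .$$
This contradicts (2.7) and proves the claim.

Let $K_0=\lfloor e^{16\pi\sqrt D}\rfloor+1$. From $K_0$ successive packets, choose two as in the claim and average their probability vectors. The result is again a packet. By Lemma 1.4, its value of $\operatorname{Ent}Q$ exceeds the smaller of the two old values by at least $1/512$. By induction, $K_0^m$ successive packets produce one with entropy at least $m/512$. As entropy is at most $\log D$,
$$\text{there are fewer than }K_1=K_0^{\lfloor512\log D\rfloor+1}\text{ packets on disjoint intervals.}\tag{2.8}$$

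**(VI) Proof of (b).**

Take any finite part of the sequence, and put $a_{ij}=\langle g_i,x_j-x_i\rangle$. This matrix $A$ satisfies (2.6). The vectors $(g_i,-\langle g_i,x_i\rangle)$ and $(x_j,1)$ show that $\operatorname{rank}A\le d+1$ and $\gamma_2(A)\le2$. Write $A_I$ for its principal submatrix on an interval $I$. Put $D=d+3$ and $\delta=1/512$.

We claim that if $A_I\ne0$, then among any $K_1$ disjoint subintervals of $I$ there is one, $I'$, with
$$\gamma_2(A_{I'})<(1-\delta)\gamma_2(A_I).\tag{2.9}$$
Normalize $\gamma_2(A_I)=1$. After adding two coordinates, we can represent $A_I$ by unit vectors $v_i,w_j\in\mathbb R^D$.

Suppose $\gamma_2(A_{I'})\ge1-\delta$. Choose $p,q$ on $I'$ by Lemma 1.3, and let $V,W$ have columns $\sqrt{p_i}v_i$ and $\sqrt{q_j}w_j$. There is an orthogonal matrix $O$ with $\operatorname{tr}(O^{\mathsf T}V^{\mathsf T}W)\ge1-\delta$. Hence $\|VO-W\|_2^2\le2\delta$, and
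$$\|VV^{\mathsf T}-WW^{\mathsf T}\|_1\le2\|VO-W\|_2\le\tfrac18 .$$
Thus $I'$ carries a packet, and (2.9) follows from (2.8).

By (2.3), an interval containing a fluctuation has $\gamma_2(A_I)\ge\kappa^{-2}$. If $J\ge K_1^m$, applying (2.9) $m$ times gives $\kappa^{-2}\le2(1-\delta)^m$. So $m\le c\log\kappa$. Since $\log K_1\le c\sqrt d\log d$, the bound for $J$ follows. By (2.2), $R$ is at most the number of $\varepsilon/2$-fluctuations, which gives the bound for $R$.

**(VII) Identification of the limit.**

Return to the original scale. By (a), $\{x_n\}$ is a Cauchy sequence. Let $x$ be its limit. By (2.2), $\rho_n\to0$. For $p\in\Omega$, Lemma 1.1(2) gives
$$\|x_n-u_n\|^2\le\|x_n-p\|^2-\|Tu_n-p\|^2\to0 .$$
Hence $u_n\to x$ and $Tx=x$.

For $y\in C$ we have $\phi(y,u_n)\le r_n^{-1}\langle y-u_n,u_n-x_n\rangle\to0$. By (A4) and Lemma 1.1(3), $x\in\Omega$. Finally, $\psi(p,x_n)\le-\psi(x_n,p)\le0$ for $p\in\Omega$. Passing to the limit and applying Lemma 1.1(3) on the closed convex set $\Omega$ gives $x=S(\Omega)$. $\square$

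The constant $\pi$ is optimal, even for linear data.

**Theorem 2.2.** *Let $\kappa=M/(\mu\varepsilon)$ be sufficiently large. There are a polytope $C$ in a Euclidean space, a linear reflection $T$ with a fixed point in $C$, and a $(\mu,M)$-selector $\psi(x,y)=\langle Gx,y-x\rangle$ with $G$ linear, such that* (2.1) *with $\phi=0$ has*
$$\rho_n=\varepsilon\quad\text{for all }n\le c\kappa^{-3}e^{\pi\kappa}.$$
*Consequently, the supremum of $\min_{k<n}\rho_k$ over all spaces and data of Theorem* 2.1 *with given $\mu,M$ is*
$$\frac{\pi M}{\mu\,(\log n+O(\log\log n))}\qquad(n\to\infty).$$

**Proof.** By scaling, assume $\mu=M=1$. Put $\sigma=1/(2\kappa)$.

**(I)** We construct $G_0$, the identity plus a skew operator, and points $\xi_1,\dots,\xi_N$ with $N\ge c\kappa^{-3}e^{\pi\kappa}$, such that
$$\|G_0\xi_i\|^2\le1-4\sigma,\qquad\langle G_0\xi_i,\xi_j-\xi_i\rangle\ge\sigma^2(1+2\sigma)\quad(i<j).\tag{2.10}$$

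Let $U=\pi\kappa-10$, $W=e^U$ and $\ell(t)=\log^2t+\pi^2/4$. For $h,t>0$ put
$$k_h(t)=\frac{\frac2\pi\log t\,\sin ht-(1-\cos ht)}{t\,\ell(t)}=\frac2\pi\operatorname{Im}f_h(t),\qquad f_h(z)=\frac{e^{ihz}-1}{z\log(-iz)}.$$
In the upper half-plane, $f_h$ has one pole, at $i$, with residue $e^{-h}-1$. It is bounded near zero and is $O(1/(|z|\log|z|))$ at infinity. Also $f_h(-t)=-\overline{f_h(t)}$. The residue theorem gives
$$\int_0^\infty k_h(t)\,dt=-2(1-e^{-h})\ge-2h .$$

Let $U/W\le h\le U^{-2}$. Then $k_h\le0$ on $(0,1)$. On $[W,\infty)$ the coefficients of $\sin ht$ and $\cos ht$ decrease to zero. The second mean value theorem therefore gives
$$\int_W^\infty k_h\,dt\le-\int_U^\infty\frac{du}{u^2+\pi^2/4}+\frac4{hWU}\le-\frac1U+\frac1{U^3}+\frac4{U^2}.$$
It follows that
$$\int_1^Wk_h(t)\,dt\ge\frac1U\Big(1-\frac7U\Big).\tag{2.11}$$

Regard $L^2([1,W],\nu;\mathbb C)$ as a real Hilbert space, where
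$$d\nu=(1-4\sigma)\frac{\pi^2}{4U}\frac{dt}{t\,\ell(t)}.$$
Let $G_0$ be multiplication by $1+\frac{2i}\pi\log t$. For $1\le j\le N=\lfloor W/U^3\rfloor$, let $\xi_j(t)=\exp(it\,jU/W)$.

Then $\|G_0\xi_j\|^2=1-4\sigma$. By (2.11), the inner products in (2.10) are at least
$$(1-4\sigma)\frac{\pi^2}{4U^2}\Big(1-\frac7U\Big)=\sigma^2\Big(1+\frac{13/\pi-2}{\kappa}+O(\kappa^{-2})\Big)\ge\sigma^2(1+2\sigma).$$
Compressing $G_0$ to the real span $E$ of the $\xi_j$ preserves (2.10).

**(II)** In $E\oplus\mathbb R^{N-1}$ put $G=G_0\oplus I$ and $T(\xi,w)=(\xi,-w)$. Let $C$ be the convex hull of
$$p_i=(\xi_i,\sigma e_i)\quad(i<N),\qquad p_N=(\xi_N,0).$$
By (2.10), $\|Gx\|\le1$ on $C$ and $\langle Gp_i,p_j-p_i\rangle\ge0$ for $i<j$. So $\psi$ is a $(1,1)$-selector, and $S(\operatorname{conv}\{p_j:j\ge i\})=p_i$.

The constraint generated at $p_i$, $i<N$, is $\langle e_i,w\rangle\le0$. It removes exactly the convex combinations that give positive weight to $p_i$. By induction, $x_n=p_{n+1}$ and $\rho_n=2\sigma=\varepsilon$ for $n\le N-2$.

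The last assertion follows by inverting this bound and the bound for $R$ in Theorem 2.1(a). $\square$

Theorem 2.2 concerns the residual of (2.1) only. We next show that the fluctuations belong to the problem itself.

Take $T=I$. A *resolvent method* knows $C$ and $\psi$. At step $n$ it chooses $q_n\in H$ and $r_n>0$, receives $T_{r_n}q_n$, and outputs $y_n\in H$. Its choices are arbitrary measurable functions of a random seed and the answers received so far. Call it *convergent* if $\|y_n-S(EP(\phi))\|\to0$ in probability for every $\phi$ satisfying (A1)–(A4) with $EP(\phi)\ne\emptyset$. Scheme (2.1) is an example.

**Theorem 2.3.** *Let $\kappa=M/(\mu\varepsilon)$. In each case below there are a polytope $C\subset H$ and a $(\mu,M)$-selector with the following property. For every convergent resolvent method there is a $\phi$ on which, with probability at least $1/2$, the number of $\varepsilon$-fluctuations of $\{y_n\}$ is at least*

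(a) *$c\kappa^{-3}e^{\pi\kappa}$, if $\dim H=\infty$ and $\kappa$ is sufficiently large;*

(b) *$\kappa^{c\,d^{1/3}/\log d}$, if $H=\mathbb R^d$, $d$ is sufficiently large and $\kappa\ge d^2$.*

**Proof.** Again let $\mu=M=1$.

**(I) A method can be made to visit prescribed points.**

Let $G$ be an affine map of a Euclidean space whose linear part is the identity plus a skew operator. Suppose that $p_1,\dots,p_N$ satisfy
$$\|Gp_i\|<1,\qquad\langle Gp_i,p_j-p_i\rangle\ge0\quad(i<j).\tag{2.12}$$
Put $K_j=\operatorname{conv}\{p_i:i\ge j\}$ and $C=K_1\times[0,\tau]$. For small $\tau>0$, the operator $G\oplus I$ defines a $(1,1)$-selector. Its equilibrium on $K_j\times[a,b]$ is $(p_j,a)$.

We construct $\phi$ so that, with probability at least $1/2$, the method passes within $2\tau$ of $(p_1,0),\dots,(p_N,0)$ in this order.

We define convex functions $0=h_0\le h_1\le\cdots$ on $C$. Their zero sets will be $Z_n=K_j\times I_n$, where $j$ is the current stage and the $I_n$ are nested nondegenerate closed intervals. They will satisfy $h_n\le\operatorname{dist}^2(\cdot,Z_n)$.

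For $\phi(x,y)=h_n(y)-h_n(x)$, the point $T_rq$ minimizes $h_n+\|\cdot-q\|^2/(2r)$ on $C$. We use two observations. First, this minimizer is unchanged if $h_n$ is increased while its value at the minimizer is kept. Second, if the minimizer lies in $Z_n$, the quadratic upper bound on $h_n$ forces it to equal the projection $P_Cq$.

Start at stage $j=1$, with $I_0=[0,\tau]$ and with $\mathcal E_0$ the whole probability space. Suppose that on an event $\mathcal E_{n-1}$ the answers $u_1,\dots,u_{n-1}$ are correct for $h_{n-1}$, and that $h_{n-1}$ is positive at each of them. This determines $q_n$ on $\mathcal E_{n-1}$.

Choose $I_n\subset I_{n-1}$ that contains the last coordinate of $P_Cq_n$ with probability at most $2^{-n-3}$. Put
$$h_n=\max\{h_{n-1},\lambda_n\operatorname{dist}^2(\cdot,Z_n)\}.$$
Here $\lambda_n\in(0,1]$ is so small that the values at $u_1,\dots,u_{n-1}$ are unchanged, except with probability $2^{-n-3}$. Remove both exceptional events to obtain $\mathcal E_n$, and let $u_n$ be the answer for $h_n$. The two observations preserve the induction hypothesis.

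End stage $j$ at the first $n$ for which
$$\mathbb P\big(\mathcal E_n\cap\{\|y_n-(p_j,0)\|>2\tau\}\big)\le\frac1{4N}.\tag{2.13}$$
Then pass to stage $j+1$. After stage $N$ ends, continue the construction with $j=N$.

The function $h=\sup h_n$ is finite, convex and lower semicontinuous, with zero set $\bigcap Z_n\ne\emptyset$. So $\phi(x,y)=h(y)-h(x)$ satisfies (A1)–(A4). The event $\mathcal E=\bigcap\mathcal E_n$ has probability at least $3/4$, and on it all the answers are correct for $\phi$.

If stage $j$ never ended, $S(EP(\phi))$ would lie within $\tau$ of $(p_j,0)$. Convergence of the method and $\mathbb P(\mathcal E_n\setminus\mathcal E)\to0$ would then give (2.13), a contradiction. So all stages end, and all $N$ visits occur with probability at least $3/4-1/4$.

Since $\tau$ can be arbitrarily small, it remains to find systems (2.12) with many steps longer than $1/\kappa$.

**(II) Proof of (a).**

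Use (2.10) with $\kappa-1$ in place of $\kappa$, so that $2\sigma>1/\kappa$. On $E\oplus\mathbb C^N$ let $G=G_0\oplus(1+i\sigma^{-1/2})I$. Put $z=\sigma^{3/2}-i\sigma$, and list the points
$$(\xi_1,ze_1),\ (\xi_1,\bar ze_1),\ (\xi_2,ze_2),\ (\xi_2,\bar ze_2),\ \dots$$

The number $(1+i\sigma^{-1/2})z=\sigma^{1/2}(1+\sigma)$ is real, hence orthogonal to $\bar z-z=2i\sigma$. This gives the second inequality of (2.12) within each pair. Between pairs it follows from (2.10), since $|z|^2=\sigma^2(1+\sigma)$. The images under $G$ have squared norm at most $1-4\sigma+\sigma(1+\sigma)^2<1$. Each of the $N$ pairs is a step of length $2\sigma$.

**(III) Proof of (b).**

Order the binary words $i$ of length $n$ lexicographically. With orthonormal vectors indexed by prefixes, put
$$a_i=\sum_{l=1}^ne_{i_1\dots i_{l-1}},\qquad b_i=\sum_{l=1}^ni_l\,e_{i_1\dots i_{l-1}}.$$
Then $\langle a_i,b_j\rangle-\langle a_j,b_i\rangle=1$ for $i<j$.

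Apply Lemma 1.5 with $\eta=1/(4n)$, and put $z_i=(\Pi a_i,\Pi b_i)/(2\sqrt n)$. Let $\omega(z,z')=\langle Bz,z'\rangle$, where $B(a,b)=(-b,a)$. We obtain $2^n$ points in dimension at most $cn^3$ with
$$\|z_i\|\le1,\qquad\|z_i-z_j\|\ge\omega(z_i,z_j)\ge\theta:=\frac1{8n}\quad(i<j).$$

We iterate this configuration using the group law of the Heisenberg group; compare the vertical curves in [2]. Put $\lambda=\theta/16$. To a string $(i(0),\dots,i(m-1))$ of words attach
$$z=\sum_k\lambda^kz_{i(k)},\qquad s=-\sum_{k<l}\lambda^{k+l}\omega(z_{i(k)},z_{i(l)}).$$
Then $\|z\|\le4/3$ and $|s|\le2\lambda$. Order the strings lexicographically.

Let $(z,s)$ precede $(z',s')$, and let the strings first differ at place $k$. In $s'-s+\omega(z,z')$, all terms involving the common prefix cancel. Summing geometric series for the remaining terms gives
$$s'-s+\omega(z,z')\ge\lambda^{2k}(\theta-8\lambda)=\tfrac12\theta\lambda^{2k},$$
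$$\tfrac12\theta\lambda^k\le\|z-z'\|\le3\lambda^k,\qquad|s-s'|\le5\lambda^k .$$

Put $X=(z,s,\sqrt{6-\|z\|^2-s^2})$. These points all have the same norm. The last coordinate is $1$-Lipschitz on $\|z\|^2+s^2\le3$, so $\|X-X'\|^2\le68\lambda^{2k}$.

With $\beta=68/\theta$, define $G_1X=X+\beta(Bz,1,0)$. Then $\|G_1X\|<2\beta$ and
$$\langle G_1X,X'-X\rangle=\beta\big(s'-s+\omega(z,z')\big)-\tfrac12\|X-X'\|^2\ge0 .$$
Thus the $2^{nm}$ points $X/(2\beta)$ satisfy (2.12) for $Gy=G_1(2\beta y)/(2\beta)$. Their mutual distances exceed $\lambda^{m+2}$.

Take $n=\lfloor cd^{1/3}\rfloor$, with $c$ so small that the construction, including the extra coordinate of step (I), fits in $\mathbb R^d$. For large $d$ we have $\kappa\ge d^2\ge\lambda^{-4}$. Hence
$$m=\Big\lfloor\frac{\log\kappa}{\log(1/\lambda)}\Big\rfloor-2\quad\text{satisfies}\quad\lambda^{m+2}\ge\frac1\kappa,\qquad m\ge\frac{\log\kappa}{4\log(128n)}.$$
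Step (I) now gives $2^{nm}-1\ge\kappa^{c\,d^{1/3}/\log d}$ fluctuations. $\square$

The proof of Theorem 2.1 also applies to the implicit viscosity method.

**Theorem 2.4.** *Let $\phi$ satisfy* (A1)–(A4), *and let $\psi$ be a $(\mu,M)$-selector. For $t>0$ let $x_t$ be the equilibrium of $\phi+t\psi$ on $C$. Then $x_t\to S(EP(\phi))$ as $t\downarrow0$. Along every decreasing sequence of parameters, the number of $\varepsilon$-fluctuations obeys the bounds for $J$ in Theorem* 2.1.

**Proof.** The point $x_t$ exists and is unique by the argument after Lemma 1.1. Extend $\psi(x_t,\cdot)$ as in step (I) of Theorem 2.1. The subdifferential sum rule gives a subgradient $g_t$ at $x_t$, with $\|g_t\|\le M$, such that
$$\phi(x_t,y)+t\langle g_t,y-x_t\rangle\ge0,\quad\forall y\in C.$$
For $t>s$, conditions (A2) and (B1) yield
$$t\langle g_t,x_s-x_t\rangle\ge s\langle g_s,x_s-x_t\rangle\ge s\langle g_t,x_s-x_t\rangle+s\mu\|x_s-x_t\|^2 .$$
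After scaling, this implies (2.3), which is all that the bounds for $J$ used. In particular, $x_t$ converges to some $x$.

For $y\in C$ we have $\phi(y,x_t)\le t\psi(x_t,y)\to0$, so $x\in EP(\phi)$. For $p\in EP(\phi)$ we have $t\psi(x_t,p)\ge\phi(p,x_t)\ge0$. As in step (VII), $x=S(EP(\phi))$. $\square$

**Remark 2.5.** The operators in the lower bounds are affine, but their Lipschitz constants grow with $\kappa$ or $d$. These bounds therefore describe the class (B1)–(B2), and not selection by contractions with one fixed constant. They also concern fluctuations, in the sense related to learnability in [11], and not the number of resolvent evaluations that other methods need to reach a small residual.
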